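\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\hth}{\widehat{\theta}}

\title{In-Context Learning of Linear Systems: Sharp Scaling Laws in Dimension, Sample Sizes and Task Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a linear transformer that is pre-trained on $N$ prompts of length $n$ to solve $d\times d$ linear systems and is tested on prompts of length $m$. For $m\le n$, Cole, Lu, Xu and Zhang bounded its error by $\mathrm{poly}(d)(1/m+1/n^2+1/\sqrt N)$, with $1/N$ in place of $1/\sqrt N$ under a structural condition that they left unverified. We determine the worst-case order of the error, with neither restriction. The answer depends on a spectral gap $\gamma$ that measures task diversity. Once $N$ exceeds $d$ by a polylogarithmic factor, the relative error is $O(d/m+d/n+d/N)$. Once $\gamma N$ does, it drops to $O(d/m+\min\{d/n,d^2/(\gamma n^2)\}+d^2/(nN))$. The constants do not depend on $d$, and both bounds are attained. We also verify the structural condition for diverse tasks and long prompts, and we obtain rates for out-of-domain generalization.
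\end{abstract}

\section{Introduction}
A pre-trained transformer \cite{vaswani} can solve a new problem from examples placed in its prompt, with its weights held fixed. This ability is called \textit{in-context learning (ICL)} \cite{garg}, and it underlies recent models that solve whole families of differential equations \cite{yang}. After discretization, a linear equation becomes a system $Ay=x$. It is therefore natural to ask how much data a transformer needs to learn to solve such systems in context.

Cole, Lu, Xu and Zhang \cite{CLXZ} studied this question for one layer of linear attention. Their main result \cite[Theorem 1]{CLXZ} concerns the empirical risk minimizer $\hth$ obtained from $N$ prompts of length $n$. For test prompts of length $m\le n$, it gives with high probability
\begin{equation}\label{eq:old}
\cR_m(\hth)\lesssim \frac1m+\frac1{n^2}+\frac1{\sqrt N},
\end{equation}
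up to powers of $d$ and $\log N$. The model class is not convex, and they improve the last term to $1/N$ only under a \emph{structural condition} on the uniqueness of best approximations. They conjecture that this condition holds for sufficiently diverse tasks. Their work leaves open the true dependence on $N$ and $d$. It also leaves open the true dependence on $n$, since $1/n^2$ is dominated by $1/m$ when $m\le n$.

\subsection{Our contributions}
We keep the model, estimator and standing assumption of \cite{CLXZ}.
\begin{enumerate}
\item \textbf{(In-domain generalization):} Theorem \ref{thm:upper} gives the relative error bound $d/m+d/n+d/N$ for every task distribution and all $m,n$. For diverse tasks, the pre-training term improves to $d^2/(nN)$. In fixed dimension, this is smaller by a factor of $n$ than the conditional fast rate of \cite{CLXZ}. A number of tasks nearly linear in $d$ suffices, although the model has $2d^2$ parameters.
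\item \textbf{(Matching lower bounds):} Theorem \ref{thm:lower} shows that both bounds are sharp for this estimator, jointly in $d,m,n,N$ and the diversity gap $\gamma$. The scaling in $N$ changes at $N\approx d/\gamma$, and the scaling in $n$ changes at $n\approx d/\gamma$.
\item \textbf{(The structural condition):} Theorem \ref{thm:struct} proves the conjectured condition for long prompts under the centralizer form of diversity in \cite{CLXZ}. It also shows that the condition can fail for every $n$ without diversity.
\item \textbf{(Out-of-domain generalization):} Corollary \ref{cor:ood} gives a rate for the uniform convergence in \cite[Corollary 1]{CLXZ}.
\end{enumerate}

\subsection{Related work}
\paragraph{ICL of statistical models}
For scalar linear regression, the population minimizers of linear attention were identified in \cite{ahn,mahankali,zhang}, and the rate $1/m+1/n^2$ appears in \cite{zhang}. Finite pre-training sets are treated in \cite{wu} for stochastic gradient descent, and in \cite{lu} in a limit where the number of prompts is proportional to $d^2$. The reduced scalar models of \cite{wu,lu} are linear in one matrix. For linear systems the predictor is bilinear in two matrices, whose identifiability depends on the tasks.

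\paragraph{Task diversity}
The centralizer condition was introduced in \cite{CLXZ}. Cole, Lu and Sehgal \cite{CLS} bound the probability that sampled Schr\"odinger matrices have trivial centralizer. The resulting guarantee for transformers is convergence without a rate. Diversity for regression tasks in low-dimensional subspaces is studied in \cite{kwon}. Our gap quantifies the centralizer condition. It is analogous to the spectral gaps used in operator scaling \cite{KLR} and in the estimation of Kronecker covariances \cite{FORW}.

\paragraph{Fast rates for nonconvex classes}
The structural condition comes from \cite{mendelson08}. Fast rates under quadratic growth of the risk are proved in \cite{ZEI}. Non-exact oracle inequalities \cite{LM} give fast remainders without either hypothesis. In fixed dimension and up to logarithms, our first bound \eqref{eq:general} is an estimate of this known type. Its sharp dependence on $d$, the second bound \eqref{eq:diverse} and the lower bounds use the structure of the model. We borrow the splitting of the excess loss into quadratic and multiplier parts from \cite{mendelson15}, and we rely on the chaos inequality of \cite{KMR}.

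\section{Problem set-up}
\subsection{In-context learning of linear systems}
Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. A task is an invertible matrix $A\in\R^{d\times d}$ with law $P_\A$. A prompt of length $n$ consists of pairs $(x_j,y_j)_{j\le n}$ with $y_j=A^{-1}x_j$, together with a query $x_{n+1}$. The covariates $x_j$ are i.i.d.\ and independent of $A$.

\begin{assumption}[\cite{CLXZ}]\label{ass}
All tasks satisfy $\|A^{-1}\|\le c_\A$ and $\|A\|\le C_\A$. The covariates have law $\mathcal N(0,\Sigma)$ with $\Sigma$ invertible.
\end{assumption}

\subsection{Linear transformer architecture}
In the parameterization of \cite{CLXZ}, the transformer with weights $\theta=(P,Q)\in(\R^{d\times d})^2$ predicts
\[
y^\theta_{n+1}=P\Big(\frac1n\sum_{j=1}^n y_jx_j^T\Big)Qx_{n+1}.
\]
The weights range over $\Theta=\{\|P\|,\|Q\|\le M\}$, where $M\ge\max(1,\|\Sigma^{-1}\|)$.

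\subsection{Generalization of ICL}
The risk at length $m$ is $\cR_m(\theta)=\E\|y^\theta_{m+1}-A^{-1}x_{m+1}\|^2$. The empirical risk $\cR_{n,N}$ averages the same loss over $N$ independent prompts of length $n$, each with its own task. We write $\hth$ for any minimizer of $\cR_{n,N}$ over $\Theta$. Errors are measured relative to $\tau=\E\|A^{-1}x\|^2$, the risk of predicting zero. Set
\[
K=\max\Big\{2,\ M,\ M\|\Sigma\|,\ c_\A C_\A\sqrt{\|\Sigma\|\|\Sigma^{-1}\|}\Big\}.
\]
Unless stated otherwise, the positive constants $c,C,C_0,C_1$ depend only on $K$. The values of $c$ and $C$ may change from line to line.

\section{Main results}
\subsection{In-domain generalization}
We begin with a quantitative notion of diversity. Let $B=A^{-1}\Sigma^{1/2}/(c_\A\|\Sigma\|^{1/2})$, so that
\begin{equation}\label{eq:B}
\|B\|\le1,\qquad \|B^{-1}\|\le K.
\end{equation}

\begin{definition}
For $U,V\in\R^{d\times d}$, let
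\[
\cE(U,V)=\E\|UB-BV\|_F^2,\qquad \Delta(U,V)^2=\min_{a\in\R}\big(\|U-aI\|_F^2+\|V-aI\|_F^2\big).
\]
The \textbf{diversity gap} $\gamma\in[0,2]$ is the largest number such that $\cE\ge\gamma\Delta^2$.
\end{definition}

We have $\cE(U,V)=0$ exactly when $BVB^{-1}=U$ throughout the support. Such a $U$ exists exactly when $\Sigma^{1/2}V\Sigma^{-1/2}$ commutes with $A_1A_2^{-1}$ for all $A_1,A_2\in\operatorname{supp}P_\A$. Hence $\gamma>0$ if and only if these products have trivial centralizer, which is the \emph{centralizer condition} of \cite[Theorem 3]{CLXZ}.

As an example, let $\Sigma=I$ and $c_\A=1$, and let $A$ be symmetric with Haar eigenvectors and independent eigenvalues uniform on $[1,2]$. This is the Haar version of the ensemble in the experiments of \cite{CLXZ}. By Lemma \ref{lem:examples}, its gap is bounded below independently of $d$.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold and let $n\ge1$. For $\delta\in(0,1)$, put
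\[
\ell=\log\frac{eN}{\delta},\qquad \eta=\frac{d+\log(1/\delta)}{N},
\]
and suppose that $N\ge C_0d\ell^4$. With probability at least $1-\delta$, every minimizer $\hth$ satisfies, for all $m\ge1$,
\begin{equation}\label{eq:general}
\frac{\cR_m(\hth)}{\tau}\le C\Big(\frac dm+\frac dn+\eta\Big).
\end{equation}
If moreover
\begin{equation}\label{eq:gapcond}
\gamma N\ge C_0d\ell^4,
\end{equation}
then on the same event
\begin{equation}\label{eq:diverse}
\frac{\cR_m(\hth)}{\tau}\le C\Big(\frac dm+\min\Big\{\frac dn,\frac{d^2}{\gamma n^2}\Big\}+\frac dn\,\eta\Big).
\end{equation}
\end{theorem}

To compare with \eqref{eq:old}, fix $d$ and take $m\le n$ and $\delta=1/\mathrm{poly}(N)$. Then \eqref{eq:general} gives $1/m+(\log N)/N$ with no structural condition. Under \eqref{eq:gapcond} the bound is simply $O(1/m)$, with no additional term in $N$. For longer test prompts, at constant confidence and constant gap, the relative error is $O(d/m+d^2/n^2+d^2/(nN))$.

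The requirement on $N$ is necessary up to logarithms. Suppose that $N\le d/2$, and multiply $Q$ on the right by the orthogonal projection onto the span of the training queries. This turns any minimizer into one with $\operatorname{rank}Q\le d/2$, whose relative error is at least $1/(2K^2)$.

The next result shows that no term of \eqref{eq:general} or \eqref{eq:diverse} can be improved at constant confidence.

\begin{theorem}\label{thm:lower}
Let $\Sigma=I$, $c_\A=1$, $C_\A=5$ and $M\ge2$. Let $n\ge d$ and $N\ge C_1d\log^4(eN)$.
\begin{enumerate}
\item There is a task distribution with $\gamma\ge c(d/n+d/N)$ such that, with probability at least $0.9$, every minimizer satisfies
\[
\frac{\cR_m(\hth)}{\tau}\ge c\Big(\frac dm+\frac dn+\frac dN\Big)\qquad\text{for all }m\ge d.
\]
On the same event, its relative error on Haar orthogonal test tasks is at least $c$ for all $m$.
\item Let $C_1d\log^4(eN)/N\le\gamma_0\le10^{-4}$. There is a task distribution with $\gamma\ge\gamma_0$ such that, with probability at least $0.9$, every minimizer satisfies
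\[
\frac{\cR_m(\hth)}{\tau}\ge c\Big(\frac dm+\min\Big\{\frac dn,\frac{d^2}{\gamma_0 n^2}\Big\}+\frac{d^2}{nN}\Big)\qquad\text{for all }m\ge d.
\]
\end{enumerate}
\end{theorem}

Thus the worst case over distributions with gap at least $\gamma_0$ has the order \eqref{eq:general} when $\gamma_0\le cd/N$, and the order \eqref{eq:diverse} in the range of part 2. The two ranges are separated by a polylogarithmic factor. In particular, the term $1/n^2$ of \eqref{eq:old} does not extend to $m\gg n$ uniformly over Assumption \ref{ass}. These are lower bounds for empirical risk minimization over $\Theta$. They are not minimax bounds over all procedures.

We now turn to the conjecture. Regard $F_\theta=y^\theta_{n+1}$ and $F^*=A^{-1}x_{n+1}$ as $L^2$ functions of the task and the covariates. The \textbf{structural condition} \cite[Definition 1]{CLXZ} says that every function in some $L^2$ neighborhood of $F^*$ has a unique best approximation in $\mathcal F=\{F_\theta:\theta\in\Theta\}$. We interpret ``sufficiently diverse'' as the centralizer condition.

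\begin{theorem}\label{thm:struct}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item There is $\Lambda=\Lambda(d,K)$ such that the structural condition holds whenever $\gamma>0$ and $n\ge\Lambda\gamma^{-3/2}$.
\item If $\Sigma=I$ and every task is a multiple of $I$, then the structural condition fails for every $n$.
\end{enumerate}
\end{theorem}

\subsection{Out-of-domain generalization}
The gap also controls the error on individual tasks, including those outside the support of $P_\A$.

\begin{corollary}\label{cor:ood}
Assume \eqref{eq:gapcond}. On the event of Theorem \ref{thm:upper}, for every invertible test task $A'$ and every $m$,
\[
\E_{x_1,\dots,x_{m+1}}\big\|y^{\hth}_{m+1}-(A')^{-1}x_{m+1}\big\|^2\le Cd\,\|(A')^{-1}\Sigma^{1/2}\|^2\Big(\frac dm+\frac{d^2}{\gamma^2n^2}+\frac{d\,\eta}{\gamma n}\Big).
\]
\end{corollary}

The model therefore transfers to all well-conditioned tasks once $m\gg d$, $\gamma n\gg d$ and \eqref{eq:gapcond} holds. By Theorem \ref{thm:lower}(1), transfer can fail even when $\gamma\min(n,N)\ge cd$.

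\section{Application to operator learning}
Following \cite{CLXZ}, consider $-\nabla\cdot(a\nabla u)+Vu=f$ on a bounded Lipschitz domain $\Omega$, with zero boundary values. The coefficients are random, with $0<a_-\le a\le a_+$ and $0\le V\le V_+$. Choose a Galerkin basis $\phi_1,\dots,\phi_d\in H^1_0(\Omega)$ that is orthonormal for $\int\nabla u\cdot\nabla v$. By the Poincar\'e inequality, the stiffness matrix satisfies $a_-I\preceq A\preceq(a_++C_\Omega V_+)I$.

Suppose that the load vectors $x=(\langle f,\phi_k\rangle)_{k\le d}$ are standard Gaussian. Then $K$ does not depend on $d$. Let $u_d$ be the Galerkin solution for the query, and let $\widehat u=\sum_k(y^{\hth}_{m+1})_k\phi_k$. For any law of the coefficients and $N\ge C_0d\ell^4$, Theorem \ref{thm:upper} gives
\[
\E\|\nabla(\widehat u-u_d)\|_{L^2}^2\le C\Big(\frac dm+\frac dn+\eta\Big)\E\|\nabla u_d\|_{L^2}^2
\]
with probability at least $1-\delta$, where $C$ does not depend on the discretization. For the trace-class sources of \cite[Corollary 2]{CLXZ}, $K$ grows with $d$. In that setting we obtain the fast rate in $N$ without the structural condition, but we do not claim sharp dependence on $d$.

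\section{Proofs of main results}
The upper bound has two main ingredients. A clipped inverse of $P$ compares the bilinear error with the quadratic form $\cE$ on all of $\Theta$. Three probabilistic lemmas, proved in Appendix \ref{app:proofs}, then transfer this comparison to the sample. For the lower bounds, we exhibit weights that fit the sample better than any weights of small limiting risk. The standard inequalities (F1)--(F6) are stated in Appendix \ref{app:aux}.

\subsection{Normalization and linearization}
Write $x=\Sigma^{1/2}z$ and $G=\Sigma^{1/2}Q\Sigma^{1/2}$, and divide all labels by $c_\A\|\Sigma\|^{1/2}$. This leaves $\cR_m/\tau$ unchanged and gives $d/K^2\le\tau\le d$. The target is now $Bz$ and the prediction is $PBWGz$, where $W$ is the empirical covariance of the whitened context.

From now on we write $\theta=(P,G)$. Every $\theta\in\Theta$ has $\|P\|,\|G\|\le K$, and $\theta_0=(I,I)$ belongs to $\Theta$. At length $m$ we have $\E[(W-I)H(W-I)]=(H+\Tr(H)I)/m$ for symmetric $H$. As in \cite{CLXZ}, this gives
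\begin{equation}\label{eq:risk}
\cR_m(\theta)=S(\theta)+\frac{\mathcal V(\theta)}m,\qquad S=\E\|PBG-B\|_F^2,\qquad \mathcal V=\E\big[\|PBG\|_F^2+\|PB\|_F^2\|G\|_F^2\big].
\end{equation}
On $\Theta$ we have $S\le Cd$ and $\mathcal V\le Cd^2$. The main task is to estimate $S(\hth)$.

\begin{lemma}\label{lem:lin}
For each $(P,G)\in\Theta$ there is a matrix $U$ with $\|U\|\le2K^2$ such that, for every $B$ satisfying \eqref{eq:B},
\[
\|PU-I\|_F\le\|UB-BG\|_F,\qquad \frac{\|PBG-B\|_F}{K+1}\le\|UB-BG\|_F\le6K^2\|PBG-B\|_F.
\]
\end{lemma}
\begin{proof}
Take a singular value decomposition $P=\sum_{j=1}^d s_ju_jv_j^T$. Let $s=1/(2K^2)$ and
\[
U=\sum_j\max(s_j,s)^{-1}v_ju_j^T.
\]
With $D=PBG-B$ and $L=BG-UB$, we have
\begin{equation}\label{eq:DL}
D=PL+(PU-I)B.
\end{equation}
If $s_j\ge s$, then $u_j^TD=s_jv_j^TL$. If $s_j<s$, put $\beta=\|u_j^TB\|\ge1/K$. Then $\|v_j^TBG\|\le K\le\beta/(2s)$, and hence
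\[
\|u_j^TD\|\ge\frac\beta2,\qquad 1\le\frac{\beta}{2s}\le\|v_j^TL\|\le\frac{3\beta}{2s}.
\]
In both cases $\|v_j^TL\|\le6K^2\|u_j^TD\|$, so $\|L\|_F\le 6K^2\|D\|_F$. Also $\|PU-I\|_F^2\le\#\{j:s_j<s\}\le\|L\|_F^2$. The remaining inequality follows from \eqref{eq:DL}.
\end{proof}

The pairs $(P,G)$ and $(aP,G/a)$ define the same predictor. The next lemma selects a convenient scale.

\begin{lemma}\label{lem:bal}
For each $\theta\in\Theta$ there is $a\ne0$, depending only on $\theta$ and $K$, with the following property. Put $X=aP-I$, $Y=G/a-I$ and $\rho(\theta)^2=\|X\|_F^2+\|Y\|_F^2$. Then, for every task distribution satisfying \eqref{eq:B},
\[
\|X\|,\|Y\|\le C,\qquad \rho^2\le Cd,\qquad \gamma\rho^2\le CS(\theta).
\]
\end{lemma}
\begin{proof}
The minimum defining $\Delta=\Delta(U,G)$ is attained at $a_0=\Tr(U+G)/(2d)$, and $|a_0|\le2K^2$. Lemma \ref{lem:lin} gives $\gamma\Delta^2\le CS$ and $\|PU-I\|_F^2\le CS$. Since $a_0P-I=P(a_0I-U)+(PU-I)$, it follows that $\gamma\|a_0P-I\|_F^2\le CS$.

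If $|a_0|\ge1/(2K)$, take $a=a_0$ and note that $\|Y\|_F\le2K\Delta$. Otherwise $\|a_0P-I\|_F^2\ge d/4$, so $\gamma d\le CS$, and we take $a=1$.
\end{proof}

\subsection{Upper bounds}
Put $\nu=d/n$. If $\nu>1$, Theorem \ref{thm:upper} follows from $S\le Cd$ and $\gamma\le2$. We therefore assume $\nu\le1$, as well as $N\ge C_0d\ell^4$.

Let $B_i,W_i,z_i$ be the task, context covariance and query of the $i$th training prompt. These are independent. Put $E_i=W_i-I$. The $i$th residual is $D_iz_i+\xi_i+e_i$, where
\begin{equation}\label{eq:resid}
\begin{gathered}
D_i=PB_iG-B_i=(I+X)B_iY+XB_i,\\
\xi_i=B_iE_iz_i,\qquad e_i=(I+X)B_iE_iYz_i+X\xi_i.
\end{gathered}
\end{equation}
For families of vectors, let $\langle u,v\rangle_N=\frac1N\sum_i\langle u_i,v_i\rangle$, with norm $\|\cdot\|_N$. Set $\widehat S(\theta)=\|Dz\|_N^2$, and note that $\cR_{n,N}(\theta_0)=\|\xi\|_N^2$. Finally, let
\[
H_i=W_i^{1/2}-I,\qquad w_i=(1+\|H_i\|/\sqrt\nu)^2.
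\]
Since $E_i=2H_i+H_i^2$, we have $\|E_i\|\le\sqrt\nu\,w_i$.

\begin{lemma}\label{lem:mom}
With probability at least $1-\delta$,
\begin{equation}\label{eq:mom}
\Big\|\frac1N\sum_iw_i^2z_iz_i^T\Big\|\le C,\qquad \Big\|\frac1N\sum_i\xi_i\xi_i^T\Big\|\le C\nu,\qquad \Big\|\frac1N\sum_iB_iz_iz_i^TB_i^T\Big\|\le C.
\end{equation}
The last bound requires only that the $B_i$ be i.i.d.\ contractions independent of the queries.
\end{lemma}

By \eqref{eq:resid}, the bounds \eqref{eq:mom} imply, for all $\theta\in\Theta$,
\begin{equation}\label{eq:easy}
\|\xi\|_N^2\le Cd\nu,\qquad \|e\|_N^2\le C\nu\rho^2,\qquad \widehat S\le C\rho^2.
\end{equation}

\begin{lemma}\label{lem:iso}
With probability at least $1-\delta$, we have $S\le C\widehat S+Cd\eta$ on $\Theta$. Under \eqref{eq:gapcond}, we also have $S\le C\widehat S$ on $\Theta$.
\end{lemma}

\begin{lemma}\label{lem:mult}
Under \eqref{eq:gapcond}, with probability at least $1-\delta$, we have on $\Theta$
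\[
|\langle Dz,\xi\rangle_N|\le C\sqrt{d\nu\eta S}+C\nu\sqrt d\,\rho.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply these lemmas with $\delta/3$, which changes only the constants. Since $\cR_{n,N}(\hth)\le\|\xi\|_N^2$, the triangle inequality and \eqref{eq:easy} give
\[
\widehat S(\hth)^{1/2}\le2\|\xi\|_N+\|e\|_N\le C\sqrt{d\nu}.
\]
Lemma \ref{lem:iso} yields $S(\hth)\le Cd(\nu+\eta)$, and \eqref{eq:general} follows from \eqref{eq:risk}.

Now assume \eqref{eq:gapcond}. The same argument gives $S(\hth)\le Cd\nu$. For any $\theta\in\Theta$, expanding the square gives
\[
\cR_{n,N}(\theta)-\cR_{n,N}(\theta_0)\ge\tfrac12\widehat S+2\langle Dz,\xi\rangle_N-\|e\|_N^2-2\|e\|_N\|\xi\|_N.
\]
By \eqref{eq:easy} and $\rho\le C\sqrt d$, the last two terms are at least $-C\nu\sqrt d\,\rho$. Lemmas \ref{lem:bal}, \ref{lem:iso} and \ref{lem:mult} now give
\begin{equation}\label{eq:basic}
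\cR_{n,N}(\theta)-\cR_{n,N}(\theta_0)\ge cS(\theta)-C\varepsilon\sqrt{S(\theta)},\qquad \varepsilon^2=d\Big(\frac{\nu^2}\gamma+\nu\eta\Big).
\end{equation}
The left side is nonpositive at $\hth$, so $S(\hth)\le C\varepsilon^2$. The two bounds on $S(\hth)$ prove \eqref{eq:diverse}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ood}]
Apply \eqref{eq:risk} to the single matrix $B'=(A')^{-1}\Sigma^{1/2}$. Since $PB'G-B'=(I+X)B'Y+XB'$, the error is at most $C\|B'\|^2(\rho(\hth)^2+d^2/m)$. If $\nu\le1$, use $\rho(\hth)^2\le CS(\hth)/\gamma\le C\varepsilon^2/\gamma$. If $\nu>1$, use $\rho^2\le Cd$.
\end{proof}

\subsection{Lower bounds}
Work in the setting of Theorem \ref{thm:lower}, so that $B=A^{-1}$ and $G=Q$. Let $\Pi$ be a coordinate projection of rank $k=\lceil d/2\rceil$. Both examples have the form
\begin{equation}\label{eq:family}
B=B_0+\sigma O,\qquad B_0=\tfrac34\Pi+\tfrac14(I-\Pi),
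\end{equation}
where $O$ is Haar orthogonal and $\sigma\in[0,10^{-2}]$ is independent of $O$. These tasks satisfy $\|B\|\le1$ and $\|B^{-1}\|\le5$. Lemma \ref{lem:examples} gives $\gamma\ge\E\sigma^2$. The two blocks of $B_0$ have different sizes, so the training loss can be lowered by rescaling one of them.

\begin{lemma}\label{lem:gain}
Condition on the training tasks, and fix $\cI\subset\{1,\dots,N\}$ with $|\cI|\le d/8$. Suppose that $\|B_i-B_0\|\le\bar\sigma\le10^{-2}$ for $i\notin\cI$. There is an event of conditional probability at least $0.99$ on which \eqref{eq:mom} implies
\[
\min_\Theta\cR_{n,N}\le\cR_{n,N}(\theta_0)-\frac{c\,d\nu^2}{\bar\sigma^2+\nu}.
\]
\end{lemma}
\begin{proof}
Condition also on the prompts indexed by $\cI$. Let $J$ be the orthogonal projection onto the vectors in the range of $\Pi$ that are orthogonal to $z_i$ and $B_iW_iz_i$ for all $i\in\cI$. Its rank $j$ is at least $d/4$, and it commutes with $B_0$. For $|s|\le1/2$, the pair $(e^{sJ},e^{-sJ})$ lies in $\Theta$. Let $f(s)$ be its empirical risk.

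For $i\in\cI$ the residual does not depend on $s$. For $i\notin\cI$ it equals
\[
e^{sJ}(B_iW_i-B_0)e^{-sJ}z_i+(B_0-B_i)z_i.
\]
This vector and its first two derivatives have norm at most $C(\bar\sigma+\sqrt\nu\,w_i)\|z_i\|$. Under \eqref{eq:mom}, both $|f'|$ and $|f''|$ are therefore at most $h:=Cd(\bar\sigma^2+\nu)$. Taking $s=-f'(0)/(2h)$ gives $f(s)\le f(0)-f'(0)^2/(4h)$.

It remains to bound $|f'(0)|$ from below. By \eqref{eq:risk}, the derivative at $s=0$ of the expected loss of a prompt $i\notin\cI$ is
\[
\frac2n\Big((d+1)\|JB_i\|_F^2-\|B_iJ\|_F^2-j\|B_i\|_F^2\Big).
\]
With $B_0$ in place of $B_i$, this equals $j(d-k)/n\ge j\nu/3$. The replacement changes it by at most $12\bar\sigma j\nu$. Hence $\E f'(0)\ge(1-|\cI|/N)j\nu/5\ge cd\nu$. Since $f'(0)$ is a polynomial of degree at most six in the remaining Gaussian variables, (F6) gives $|f'(0)|\ge cd\nu$ with probability at least $0.99$.
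\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\|\cdot\|_*$ be the nuclear norm. For every $\theta$,
\[
d/K\le\|B\|_*\le\|PB\|_F\|G\|_F+\sqrt d\,\|PBG-B\|_F.
\]
Cauchy--Schwarz and \eqref{eq:risk} give $\cR_m(\theta)\ge d^2/(K^2(m+d))$. This accounts for the term $d/m$. Since $\cR_m\ge S$, it remains to bound $S(\hth)$ from below. We use the preceding estimates with $\delta=0.01$ and take $C_1$ large.

\emph{Part 1.} In \eqref{eq:family}, call a task rare with probability $p=d/(800N)$. Let $\sigma=10^{-2}$ for rare tasks, and let $\sigma=\bar\sigma:=10^{-2}\sqrt\nu$ otherwise. Then $\gamma\ge c(\nu+d/N)$. By Markov's inequality, the set $\cI$ of rare training tasks has size at most $d/8$ with probability at least $0.99$. Lemmas \ref{lem:mom} and \ref{lem:gain} then give, with probability at least $0.97$, both \eqref{eq:mom} and
\begin{equation}\label{eq:gain1}
\cR_{n,N}(\hth)-\cR_{n,N}(\theta_0)\le-cd\nu.
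\end{equation}

We show that this forces $\rho(\hth)$ to be large. For $i\notin\cI$, write the residual as $D_0z_i+\xi_i+e_i'$, where
\[
D_0=PB_0G-B_0,\qquad e_i'=e_i+\bar\sigma\big((I+X)O_iY+XO_i\big)z_i.
\]
Apply the last bound of Lemma \ref{lem:mom} also to the $O_i$. Outside a further event of probability $0.01$, we get $\frac1N\sum_{i\notin\cI}\|e_i'\|^2\le C\nu\rho^2$ on $\Theta$.

Let $\zeta$ be the orthogonal projection of $(\xi_i)_{i\notin\cI}$ onto the space $\{(Tz_i)_{i\notin\cI}:T\in\R^{d\times d}\}$, whose dimension is at most $d^2$. Then
\[
\sum_{i\notin\cI}\Big(\tfrac12\|D_0z_i\|^2+2\langle D_0z_i,\xi_i\rangle\Big)\ge-2\|\zeta\|^2.
\]
Discard the nonnegative losses of $\theta$ on $\cI$, and expand the other squares as before. This gives
\begin{equation}\label{eq:nogain}
\cR_{n,N}(\theta)-\cR_{n,N}(\theta_0)\ge-\Xi-C\nu\sqrt d\,\rho,\qquad \Xi=\frac1N\sum_{i\in\cI}\|\xi_i\|^2+\frac2N\|\zeta\|^2.
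\end{equation}
Given $\cI$, the tasks and the queries, the $\xi_i$ are independent and centered, with covariance at most $2\|z_i\|^2I/n$. Therefore
\[
\E\Xi\le Cpd\nu+\frac{4d^2}{nN}\E\max_i\|z_i\|^2\le Cd\nu\,\frac{d+\log N}N\le\frac{Cd\nu}{C_1}.
\]
By Markov's inequality, $\Xi\le Cd\nu/C_1$ with probability at least $0.99$. For large $C_1$, \eqref{eq:gain1} and \eqref{eq:nogain} imply $\rho(\hth)^2\ge cd$. Lemma \ref{lem:bal} now gives $S(\hth)\ge cd(\nu+d/N)$. The same lemma, applied to Haar orthogonal tasks, proves the last assertion, because their gap is at least $1$.

\emph{Part 2.} Take the constant value $\sigma^2=\max(\gamma_0,10^{-4}\nu)$ in \eqref{eq:family}. Then $\gamma\ge\sigma^2$ and \eqref{eq:gapcond} holds. Thus \eqref{eq:mom} and \eqref{eq:basic} hold with probability at least $0.99$, and
\[
\varepsilon^2\le C\varepsilon_0^2,\qquad \varepsilon_0^2:=\frac{d\nu^2}{\sigma^2}+\frac{d^3}{nN}.
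\]
Lemma \ref{lem:gain} with $\cI=\emptyset$ improves on $\theta_0$ by $cd\nu^2/\sigma^2$.

For a second competitor, let $u_i=B_iz_i+\xi_i$ and $\Gamma=\frac1N\sum_i\xi_iu_i^T$. Then
\[
\cR_{n,N}(I-s\Gamma,I)=\cR_{n,N}(\theta_0)-2s\|\Gamma\|_F^2+s^2\|\Gamma u\|_N^2.
\]
By \eqref{eq:mom}, $\|\Gamma\|\le C$ and $\|\Gamma u\|_N^2\le C\|\Gamma\|_F^2$. A small constant $s>0$ therefore gives a point of $\Theta$ that improves on $\theta_0$ by $c\|\Gamma\|_F^2$.

Given the tasks and contexts, the matrices $\xi_iu_i^T=B_iE_iz_iz_i^TW_iB_i^T$ are independent. Their variances in Frobenius norm are at least
\[
K^{-4}\,\E_z\|E_i(zz^T-I)W_i\|_F^2=K^{-4}\big(\|E_i\|_F^2\|W_i\|_F^2+\|E_iW_i\|_F^2\big).
\]
The diagonal entries of $W$ are independent with mean one. Given these entries, $W_{ab}^2$ has mean $W_{aa}W_{bb}/n$ for $a\ne b$. Jensen's inequality thus gives
\[
\E\big[\|W-I\|_F^2\|W\|_F^2\big]\ge\sum_{a\ne b}\sum_q\E[W_{ab}^2W_{qq}^2]\ge\frac{d^2(d-1)}n.
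\]
Given the tasks, $\|\Gamma\|_F^2$ is consequently a Gaussian polynomial of degree at most twelve with mean at least $cd^3/(nN)$. By (F6), it exceeds a constant multiple of $d^3/(nN)$ with probability at least $0.99$.

The better of the two competitors shows that $\cR_{n,N}(\hth)-\cR_{n,N}(\theta_0)\le-c\varepsilon_0^2$. By \eqref{eq:basic}, the left side is at least $-C\varepsilon_0S(\hth)^{1/2}$. Hence $S(\hth)\ge c\varepsilon_0^2$. Finally, $\nu^2/\sigma^2\ge\min(\nu,\nu^2/\gamma_0)$.
\end{proof}

\subsection{The structural condition}
\begin{proof}[Proof of Theorem \ref{thm:struct}]
In this proof, constants may also depend on $d$. Write $F_{P,G}=PBWGz$ for arbitrary matrices $P,G$.

\emph{Part 1.} Let $\|g-F^*\|_{L^2}\le n^{-2}$. Since $\mathcal F$ is compact, $g$ has a best approximation. Let $F_1=F_{\theta_1}$ and $F_2=F_{\theta_2}$ be two of them. We show that $F_1=F_2$ when $\Lambda$ is large.

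Comparison with $\theta_0$ gives $\cR_n(\theta_j)\le\cR_n(\theta_0)+Cn^{-2}$. The polynomial $\mathcal V$ is invariant under rescaling, so $|\mathcal V(\theta_j)-\mathcal V(\theta_0)|\le C\rho(\theta_j)$. Hence $S(\theta_j)\le C\rho(\theta_j)/n+Cn^{-2}$, and Lemma \ref{lem:bal} gives
\[
S(\theta_j)\le\frac C{\gamma n^2}\le\frac{C\gamma^2}{\Lambda^2},\qquad \rho(\theta_j)\le\frac{C\sqrt\gamma}\Lambda.
\]
By rescaling the pair from Lemma \ref{lem:bal}, we can write $F_j=F_{P_j,G_j}$ with $\|P_j\|=1$ and with $(P_j,G_j)$ within Frobenius distance $r=C\sqrt\gamma/\Lambda\le1/4$ of $\theta_0$. In the original coordinates, the segment between these pairs satisfies $\|P\|\le1$ and $\|Q\|\le M^2$. All its predictors therefore lie in $\mathcal F$.

Put $\dot P=P_2-P_1$, $\dot G=G_2-G_1$ and $h^2=\|\dot P\|_F^2+\|\dot G\|_F^2$. Optimality of $F_1$ along the segment gives $\langle F_1-g,F_{\dot P,G_1}+F_{P_1,\dot G}\rangle\ge0$. Thus
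\begin{equation}\label{eq:unique}
0=\|F_2-g\|_{L^2}^2-\|F_1-g\|_{L^2}^2\ge\|F_2-F_1\|_{L^2}^2+2\langle F_1-g,F_{\dot P,\dot G}\rangle.
\end{equation}
With $E=W-I$, we have
\[
\langle F_1-F^*,F_{\dot P,\dot G}\rangle=\E\langle P_1BG_1-B,\dot PB\dot G\rangle_F+\E\langle P_1BEG_1,\dot PBE\dot G\rangle_F.
\]
The inner product in \eqref{eq:unique} is therefore at most $C(S(\theta_1)^{1/2}+1/n)h^2\le C\gamma h^2/\Lambda$ in absolute value.

Next let $a=\Tr(\dot P-\dot G)/(2d)$, which attains the minimum in $\Delta=\Delta(\dot P,-\dot G)$. Then $|a|\le h\le1/2$. Take operator norms in
\[
P_2=(1+a)P_1+(\dot P-aI)+a(I-P_1).
\]
Since $\|P_1\|=\|P_2\|=1$, we get $|a|\le\Delta+r|a|$. Hence $|a|\le2\Delta$ and $h\le C\Delta$. The matrix $P_2BG_2-P_1BG_1$ differs from $\dot PB+B\dot G$ by at most $2rh$ in Frobenius norm. Jensen's inequality in $W$ and the definition of $\gamma$ give
\[
\|F_2-F_1\|_{L^2}\ge\sqrt\gamma\,\Delta-2rh\ge c\sqrt\gamma\,h
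\]
for large $\Lambda$. Now \eqref{eq:unique} reads $0\ge(c-C/\Lambda)\gamma h^2$, so $h=0$.

\emph{Part 2.} Let $(P,Q)$ minimize $\cR_n$ over $\Theta$. Neither matrix is zero, since $\cR_n(sI,I)<\tau$ for small $s>0$. For orthogonal $O$, the pair $(PO,O^TQ)$ is also a minimizer, because $B$ is scalar and $OWO^T$ has the law of $W$.

Suppose that all these minimizers define the same function. Then $POWO^TQ=PWQ$ on the support of $W$, and by linearity for all symmetric $W$. Averaging over $O$ gives $PWQ=(\Tr W/d)PQ$. For a nonzero row $u^T$ of $P$ and a nonzero column $v$ of $Q$, this says that $uv^T+vu^T$ is a multiple of $I$. But that matrix has the two distinct eigenvalues $\langle u,v\rangle\pm\|u\|\|v\|$. Hence $F^*$ itself has more than one best approximation.
\end{proof}

\section{Conclusion}
The worst-case error of the trained transformer is governed by the ratios $d/m$, $d/n$ and $d/N$, together with the diversity gap. Fast rates need no structural condition, and diversity reduces the pre-training error by a further factor of $d/n$.

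Several questions remain. We locate the transition at $\gamma N\approx d$ only up to logarithms, and we have not optimized the dependence on $K$. Estimating $\gamma$ for the Schr\"odinger ensembles of \cite{CLS} would make Corollary \ref{cor:ood} explicit for those equations. Finally, our results concern global minimizers, as do those of \cite{CLXZ}. We do not show that gradient descent finds them.

\appendix
\section{Proofs of the probabilistic lemmas}\label{app:proofs}
It suffices to obtain failure probabilities bounded by an absolute multiple of $\delta$, since rescaling $\delta$ changes $\ell$ and $\eta$ by constant factors. Because $d\le N$, we have $\log(2d^2/\delta)\le2\ell$. By (F1) and a union bound, $\E w_i^2\le C$, and with probability at least $1-\delta$,
\begin{equation}\label{eq:max}
\max_iw_i\le C\ell,\qquad \max_i\|z_i\|^2\le Cd\ell.
\end{equation}
Let $\mathcal H$ be the orthogonal complement of $(I,I)$ in $(\R^{d\times d})^2$. The matrix $UB-BV$ depends only on the projection of $(U,V)$ onto $\mathcal H$, and $\Delta(U,V)$ is the norm of this projection.

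\begin{proof}[Proof of Lemma \ref{lem:mom}]
The matrices $w_i^2z_iz_i^T$, $\xi_i\xi_i^T/\nu$ and $B_iz_iz_i^TB_i^T$ have expectations of norm at most $C$. For the second one, use $\E E_i^2=\frac{d+1}nI$. Under \eqref{eq:max}, all have norm at most $R=Cd\ell^3$. Replace each by zero when its norm exceeds $R$, which can only decrease its expectation. By (F2), each truncated sum has norm at most $CN+R\log(d/\delta)\le CN$ with probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:iso}]
Let $\overline S(\theta)=\frac1N\sum_i\|D_i\|_F^2$. We first compare $S$ with $\overline S$, and then $\overline S$ with $\widehat S$.

\emph{Step 1: the tasks.} Let $T_i$ be the operator on $\mathcal H$ associated with the form $\|UB_i-B_iV\|_F^2$. Then $0\preceq T_i\preceq2I$. Put $T=\E T_i$ and $\lambda=24\log(2d^2/\delta)/N\le1$. The matrices
\[
(T+\lambda I)^{-1/2}(T_i+\lambda I)(T+\lambda I)^{-1/2}
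\]
have mean $I$ and norm at most $3/\lambda$. By (F2), with probability at least $1-\delta$,
\[
\cE(U,V)\le\frac2N\sum_i\|UB_i-B_iV\|_F^2+\lambda\Delta(U,V)^2\qquad\text{for all }U,V.
\]
Apply this to the pair $(U,G)$ of Lemma \ref{lem:lin}. Since $\Delta^2\le Cd$ and $\lambda\le C\eta$, we get $S\le C\overline S+Cd\eta$. Under \eqref{eq:gapcond} we have $\lambda\le\gamma/2$, so the last term can be absorbed on the left, and $S\le C\overline S$.

\emph{Step 2: the queries.} Condition on the tasks. Let $D(\theta)$ be the block diagonal matrix with blocks $D_1,\dots,D_N$. It is bounded by $C$ and is $C$-Lipschitz in $(P,G)$, all in operator norm. The set $\{D(\theta)\}$ therefore has logarithmic covering numbers at most $2d^2\log(1+C/\epsilon)$, and entropy integral at most $Cd$. After a constant rescaling, Lemma \ref{lem:chaos} gives
\[
\overline S\le2\widehat S+C\,\frac{d^2+\log(1/\delta)}N\qquad\text{on }\Theta.
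\]
Together with Step 1, this proves the first assertion.

\emph{Step 3: removing the additive term.} If $\rho(\theta)=0$, then $S(\theta)=0$. Otherwise put $X'=X/\rho$ and $Y'=Y/\rho$, which lie in the Frobenius unit ball. Then
\[
D_i/\rho=X'B_i+B_iY'+\rho X'B_iY'.
\]
This matrix has operator norm at most $C$. For a second parameter, marked by tildes,
\[
\rho X'B_iY'-\tilde\rho\tilde X'B_i\tilde Y'=XB_i(Y'-\tilde Y')+(\rho-\tilde\rho)X'B_i\tilde Y'+(X'-\tilde X')B_i\tilde Y.
\]
Since $\|X\|,\|\tilde Y\|\le C$, the matrix $D(\theta)/\rho$ is $C$-Lipschitz in $(X',Y',\rho)$ for the operator norms. Also $\rho\le C\sqrt d$.

By (F4) and the volume bound, the set $\{D(\theta)/\rho(\theta)\}$ has logarithmic covering numbers at most
\[
C\min\Big\{\frac d{\epsilon^2},\ d^2\log\Big(1+\frac C\epsilon\Big)\Big\}+\log\Big(1+\frac{C\sqrt d}\epsilon\Big).
\]
Splitting the entropy integral at $\epsilon=1/d$ bounds it by $C\sqrt d\log(ed)$. Lemma \ref{lem:chaos} gives
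\[
\overline S\le2\widehat S+\frac{Cd\ell^2}N\rho^2\qquad\text{on }\Theta.
\]
Under \eqref{eq:gapcond}, Lemma \ref{lem:bal} and Step 1 give $\rho^2\le C\overline S/\gamma$. For large $C_0$, the last term is then at most $\overline S/2$. Hence $S\le C\overline S\le C\widehat S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mult}]
We split the Wishart error into a Lipschitz part and a smaller remainder. Since $\E E_i=0$,
\[
E_i=E_i'+E_i'',\qquad E_i'=2(H_i-\E H_i),\qquad E_i''=H_i^2-\E H_i^2.
\]
We have $\|E_i''\|\le C\nu w_i$. Hence \eqref{eq:mom} and \eqref{eq:easy} give
\begin{equation}\label{eq:rem}
|\langle Dz,BE''z\rangle_N|\le C\nu\sqrt d\,\widehat S^{1/2}\le C\nu\sqrt d\,\rho.
\end{equation}

For the main part, consider the quadratic forms $q_i(U,V)=\|z_i\|^2\|(UB_i-B_iV)z_i\|^2$ on $\mathcal H$. Their mean is $(d+2)\cE$. When $\|z_i\|^2\le Cd\ell$, we have $q_i\le(Cd^2\ell^2/\gamma)\cE$. Truncate accordingly and apply (F2) in the inner product defined by $\cE$. With probability at least $1-2\delta$,
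\begin{equation}\label{eq:weighted}
\frac1N\sum_iq_i\le C\Big(d+\frac{d^2\ell^3}{\gamma N}\Big)\cE\le Cd\,\cE.
\end{equation}

Condition on tasks and queries satisfying \eqref{eq:weighted}, and define
\[
\Phi(T;U,V)=\frac1N\sum_i\big\langle T(UB_i-B_iV)z_i,\ B_iE_i'z_i\big\rangle=\frac1N\sum_i\langle v_iz_i^T,E_i'\rangle_F,
\]
where $v_i=B_i^TT(UB_i-B_iV)z_i$. Write $W_i=Z_i^TZ_i/n$, with $Z_i$ a standard Gaussian matrix. By (F5), $E_i'$ is $\sqrt{8/n}$-Lipschitz in $Z_i$ for the Frobenius norm. For fixed $\|T\|\le1$ and $\cE(U,V)\le1$, the variable $\Phi$ is thus a centered function of $(Z_i)_{i\le N}$ with Lipschitz constant at most
\[
\frac{\sqrt8}{N\sqrt n}\Big(\sum_iq_i(U,V)\Big)^{1/2}\le C\sqrt{\frac\nu N}.
\]
Choose $1/4$-nets of the operator norm unit ball and of the $\cE$-unit ball of $\mathcal H$, each in its own norm. There are at most $9^{3d^2}$ pairs of net points. Since $\Phi$ is bilinear in $T$ and $(U,V)$, the supremum of $|\Phi|$ over the balls is at most twice its maximum over the nets. By (F1) and a union bound, with probability at least $1-\delta$,
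\[
|\Phi(T;U,V)|\le C\sqrt{d\nu\eta}\;\|T\|\,\cE(U,V)^{1/2}\qquad\text{for all }T,U,V.
\]
Finally, take $U$ from Lemma \ref{lem:lin}. By \eqref{eq:DL},
\[
\langle Dz,BE'z\rangle_N=-\Phi(P;U,G)+\Phi(I;PU-I,0).
\]
That lemma also gives $\cE(PU-I,0)\le\cE(U,G)\le CS$. Together with \eqref{eq:rem}, this proves the claim.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}
We use the following published results. Constants in this section are absolute.
\begin{itemize}
\item[(F1)] If $f$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\PP(|f(g)-\E f(g)|>Ls)\le2e^{-s^2/2}$. For $n\ge d$, the singular values of an $n\times d$ standard Gaussian matrix all lie within $\sqrt d+s$ of $\sqrt n$ with probability at least $1-2e^{-s^2/2}$ \cite{DS}.
\item[(F2)] Let $T$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $R$. Then $\PP(\|T\|\ge u)\le ke^{-u/R}$ for $u\ge8\|\E T\|$. With $\mu=\lambda_{\min}(\E T)$, we also have $\PP(\lambda_{\min}(T)\le\mu/2)\le ke^{-\mu/(8R)}$ \cite[Theorem 1.1]{tropp}.
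\item[(F3)] Let $\cD$ be a set of matrices with $\|D\|\le1$ and $\|D\|_F\le R$. Let $\kappa(\cD)=\int_0^1\sqrt{\log\mathcal N(\cD,\|\cdot\|,\epsilon)}\,d\epsilon$ be its entropy integral, where $\mathcal N$ denotes the covering number. If $z$ is standard Gaussian and $h\ge\kappa(\cD)+1+\sqrt{\log(1/\delta)}$, then with probability at least $1-2\delta$,
\[
\sup_{D\in\cD}\big|\|Dz\|^2-\|D\|_F^2\big|\le C(h^2+hR).
\]
This is \cite[Theorem 3.1]{KMR} combined with Dudley's bound \cite[(2.1)]{KMR}.
\item[(F4)] The Frobenius unit ball of $\R^{d\times d}$ is covered by $\exp(Cd/\epsilon^2)$ operator norm balls of radius $\epsilon$. This is the dual Sudakov inequality \cite{PT}, since a standard Gaussian $d\times d$ matrix has expected operator norm at most $2\sqrt d$.
\item[(F5)] For matrices of equal size, $\|(Z^TZ)^{1/2}-(\tilde Z^T\tilde Z)^{1/2}\|_F\le\sqrt2\|Z-\tilde Z\|_F$ \cite{AY}. The rectangular case follows by padding with zeros.
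\item[(F6)] If $p$ is a nonzero polynomial of degree at most $k$ in independent standard Gaussians, then $\PP\big(|p|\le\epsilon(\E p^2)^{1/2}\big)\le Ck\epsilon^{1/k}$ \cite{CW}.
\end{itemize}

\begin{lemma}\label{lem:chaos}
Let $\cD$ be a set of matrices of operator norm at most $1$, and let $z$ be standard Gaussian. With probability at least $1-2\delta$,
\[
\|D\|_F^2\le2\|Dz\|^2+C\big(\kappa(\cD)^2+1+\log(1/\delta)\big)\qquad\text{for all }D\in\cD.
\]
\end{lemma}
\begin{proof}
Let $\cD_R=\{aD:a\in[0,1],\ D\in\cD,\ \|aD\|_F\le R\}$. Covering $[0,1]$ and $\cD$ separately gives $\kappa(\cD_R)\le C(\kappa(\cD)+1)$, uniformly in $R$. Take $R$ to be a large absolute multiple of $\kappa(\cD)+1+\sqrt{\log(1/\delta)}$. By (F3), the deviations on $\cD_R$ are then at most $R^2/2$.

If $\|D\|_F\ge R$, apply this to $RD/\|D\|_F$ to get $\|D\|_F^2\le2\|Dz\|^2$. If $\|D\|_F<R$, the claim is immediate.
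\end{proof}

\begin{lemma}\label{lem:examples}
Let $O$ be Haar distributed on the orthogonal group.
\begin{enumerate}
\item If $B=B_0+\sigma O$, with $B_0$ fixed and the scalar $\sigma$ independent of $O$, then $\gamma\ge\E\sigma^2$.
\item If $B=O\operatorname{diag}(\lambda_1,\dots,\lambda_d)O^T$, with the $\lambda_j$ i.i.d.\ and independent of $O$, then $\gamma\ge\operatorname{Var}(\lambda_1)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U=U_0+aI$ and $V=V_0+bI$ with $U_0,V_0$ traceless. Put $q=\|U_0\|_F^2+\|V_0\|_F^2+d(a-b)^2$, so that $q\ge\Delta(U,V)^2$.

For part 1, use $\E O=0$ and $\E[OVO^T]=bI$. These give
\[
\cE(U,V)=\|UB_0-B_0V\|_F^2+q\,\E\sigma^2.
\]

For part 2, write $B=(\E\lambda_1)I+\sum_j(\lambda_j-\E\lambda_1)o_jo_j^T$, where the $o_j$ are the columns of $O$. The coefficients in the sum are centered and uncorrelated. Hence, for a uniform unit vector $o$,
\[
\cE(U,V)\ge\operatorname{Var}(\lambda_1)\,d\,\E\|Uoo^T-oo^TV\|_F^2.
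\]
The fourth moments of the sphere give $\E[(o^TUo)(o^TVo)]=ab+\langle U_0,V_0+V_0^T\rangle_F/(d(d+2))$. Since $d\ge2$,
\[
d\,\E\|Uoo^T-oo^TV\|_F^2=q-\frac{2\langle U_0,V_0+V_0^T\rangle_F}{d+2}\ge\frac q2.\qedhere
\]
\end{proof}

\end{document}
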